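\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\sol}{\mathit{sol}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Minimal Constraint Networks and Spare Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint network is minimal if each tuple it allows belongs to some
solution. Gottlob proved that, for each fixed $k\geq 2$, no polynomial-time
algorithm finds a solution to every non-empty minimal $k$-ary network unless
P=NP, even when the domains have bounded size. We give a proof of a few lines.
Join $k+1$ copies of a graph and color the result with $4k+3$ colors. If the
graph is not 3-colorable, this is impossible. If it is, there are $k$ colors to
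spare, and the coloring network is therefore minimal. The only result used is
the NP-hardness of 3-colorability. A short additional argument recovers the
domain bounds of Escamocher and O'Sullivan: three values suffice for $k\geq 2$,
and two suffice for $k\geq 3$.
\end{abstract}

\section{Introduction}

This paper gives a short proof that solving a minimal constraint network is
NP-hard. We first recall the problem and the earlier work, and then describe
the argument.

\subsection{Minimal networks}

Minimal networks go back to Montanari~\cite{Mont74}. They are the networks from
which nothing can be pruned: deleting any tuple from any constraint would
destroy a solution.

For an example, take the graph on the vertices $a,b,c,d$ that has all edges
except $ab$. Regard the vertices as variables and the colors as values. Allow
adjacent vertices any two distinct colors, and allow $a$ and $b$ any colors at
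all. With three colors, this binary network is solvable but not minimal: all
solutions give $a$ and $b$ the same color, so the tuple $(1,2)$ on $(a,b)$ is
useless. With five colors, it is minimal: however two vertices are colored,
three colors remain untouched, and these suffice for the rest of the graph.
This reason applies to every 3-colorable graph, and it gives no help in finding
a coloring.

\subsection{Solving minimal networks}

Gaur~\cite{Gaur95} asked whether a solution to a non-empty minimal network can
be found in polynomial time, and Dechter~\cite{Dech03} conjectured that it
cannot, unless P=NP. Gottlob~\cite[Theorem~3.1]{Gott12} proved the conjecture
for each fixed arity $k\geq 2$, with domains bounded by a constant that depends
on $k$.

His proof composes two reductions. The first, the Symmetry Lemma, turns a 3SAT
instance into a formula that is either unsatisfiable or remains satisfiable
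however $k$ of its variables are set. It represents each variable by the
majority of $2k+1$ new ones and expands each three-literal clause into
$\binom{2k+1}{k+1}^3$ clauses, which is 1000 clauses for $k=2$. The second
reduction builds a network whose variables are these clauses and whose values
are their literals.

Later work strengthened the result. Escamocher and
O'Sullivan~\cite{EO15,EO18} showed that three values suffice, and that two
suffice if $k\geq 3$. Abramsky, Gottlob, and Kolaitis~\cite{AGK13} and
Jackson~\cite{Jack15} developed Gottlob's approach further, and proved it
NP-hard to distinguish graphs with no 3-coloring from graphs in which each
proper 3-coloring of two vertices extends. Ham and Jackson~\cite{HJ17} proved a
general theorem of this kind for fixed constraint languages, with the Symmetry
Lemma as one of its steps.

Our proof needs neither the Symmetry Lemma nor the passage from formulas to
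networks. The hard network is the ordinary coloring network of $k+1$ joined
copies of the input graph, and all arities are treated at once. Its correctness
rests on two counts:
\[
3(k+1)+k \;=\; 4k+3 \;<\; 4(k+1).
\]
Both ingredients are folklore in graph coloring. Joining copies of a graph is
the standard way to widen an additive gap in the chromatic number; far stronger
gaps are proved in~\cite{GJ76,KLS00}. Completing a partial coloring with fresh
colors is the trivial bound for precoloring extension; see~\cite{Albe98} for
finer results. Our contribution is the observation that the two together prove
Gottlob's theorem, which we have not seen elsewhere. The final step, running
the supposed solver under a time limit, is taken from~\cite{Gott12}.

Section~\ref{sec:def} fixes the terminology. Sections~\ref{subsec:spare}
and~\ref{subsec:main} contain the whole proof of the theorem, including its
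bounded-domain part. Section~\ref{subsec:small} goes on to derive the bounds of
Escamocher and O'Sullivan, Section~\ref{sec:recog} notes a consequence for
recognizing minimality, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:def}

\paragraph{Networks and solutions}
We consider networks with finitely many variables over a finite domain $D$. A
\emph{tuple} on a set $W$ of variables is a mapping $W\to D$. A \emph{complete
$k$-ary network} $N$ specifies, for each non-empty set $W$ of at most $k$
variables, an explicitly listed set $R_W$ of tuples on $W$, the \emph{relation}
with \emph{scope} $W$. A \emph{solution} is an assignment of values to all
variables whose restriction to each scope $W$ lies in $R_W$. We write $\sol(N)$
for the set of solutions, and call $N$ \emph{solvable} if
$\sol(N)\neq\emptyset$.

\paragraph{Minimal networks}
A complete $k$-ary network $N$ is \emph{minimal} if each tuple of each $R_W$
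extends to a solution. Equivalently, as in~\cite{Gott12}, each $R_W$ is the
projection of $\sol(N)$ to $W$. We call $N$ \emph{non-empty} if some relation
contains a tuple. A non-empty minimal network is thus solvable. An algorithm
for minimal networks may behave arbitrarily on other inputs.

\paragraph{Graph coloring}
Graphs are finite and simple and have at least one vertex. A
\emph{$q$-coloring} maps the vertices to $\{1,\ldots,q\}$ so that adjacent
vertices receive different colors. The subgraph of $H$ induced by $W$ is
denoted by $H[W]$. The \emph{join} of disjoint graphs is their union together
with all edges between vertices of different graphs. The problem 3COL of
deciding whether a graph has a 3-coloring is NP-complete~\cite{GJS76}.

\section{NP-hardness of solving minimal networks}\label{sec:main}

Throughout this section, $k\geq 2$ is fixed, $q=4k+3$, $G$ is a graph on $n$
vertices, and $H$ is the join of $k+1$ copies of $G$.

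\subsection{The Spare Color Lemma}\label{subsec:spare}

\begin{lemma}[Spare Color Lemma]\label{lem:spare}\mbox{}
\begin{enumerate}
\item[(a)] If $H$ is $q$-colorable, then $G$ is 3-colorable.
\item[(b)] If $G$ is 3-colorable and $W$ is a non-empty set of at most $k$
vertices of $H$, then every $q$-coloring of $H[W]$ extends to a $q$-coloring
of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a coloring of $H$, no two copies of $G$ share a color. Since
$q<4(k+1)$, some copy uses at most three colors.

(b) At least $q-k=3(k+1)$ colors do not occur on $W$. Give each copy of $G$
three of these for its exclusive use, and 3-color its vertices outside $W$ with
them. Then $W$ and the $k+1$ remainders of the copies are each properly
colored, and no two of these parts share a color.
\end{proof}

\subsection{The intractability theorem}\label{subsec:main}

\begin{theorem}[Gottlob~\cite{Gott12}]\label{theo:main}
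Let $k\geq 2$ be fixed. Unless P=NP, no polynomial-time algorithm computes a
solution to every non-empty minimal $k$-ary network. This holds even for
networks whose variables all range over one fixed domain of $4k+3$ values.
\end{theorem}

\begin{proof}
Let $N_G$ be the complete $k$-ary network whose variables are the vertices of
$H$, whose domain is $\{1,\ldots,q\}$, and in which $R_W$ is the set of all
$q$-colorings of $H[W]$. It is non-empty. It has $O(n^k)$ relations of at most
$q^k$ tuples each, and can be built from $G$ in polynomial time. Since
$k\geq 2$, each edge of $H$ is a scope, so the solutions of $N_G$ are exactly
the $q$-colorings of $H$. Lemma~\ref{lem:spare} therefore says:
\begin{quote}
$(*)$\quad If $G$ is 3-colorable, the network is non-empty and minimal.
Otherwise it has no solution.
\end{quote}
Suppose that $p$ is a polynomial and that an algorithm $A$ solves each
non-empty minimal $k$-ary network $N$ over this domain within $p(|N|)$ steps.
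Given $G$, run $A$ on $N_G$ for at most $p(|N_G|)$ steps, and accept if and only
if it has output a solution to $N_G$. By $(*)$, this decides 3COL in polynomial
time, and so P=NP.
\end{proof}

Since the variables share their domain, this proves both Theorem~3.1 and
Corollary~3.1 of~\cite{Gott12}.

\subsection{The case of two or three values}\label{subsec:small}

The domain size in the proof above is $4k+3$, and in Gottlob's proof it is
$3k+3$. To make it independent of $k$, we record how the color of a vertex
compares with each of $1,\ldots,q$. This is a form of the familiar ladder
encoding of finite domains (see, e.g.,~\cite{GN04}).

\begin{corollary}[Escamocher and O'Sullivan~\cite{EO15,EO18}]\label{cor:small}
Theorem~\ref{theo:main} holds with a domain of three values for each fixed
$k\geq 2$, and with a domain of two values for each fixed $k\geq 3$.
\end{corollary}

\begin{proof}
It suffices to build, in polynomial time, a network over the smaller domain $D$
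that satisfies $(*)$. We use $O(n)$ variables, listed below. Each variable $X$
comes with a vertex $v_X$ of $H$ and a function $g_X:\{1,\ldots,q\}\to D$. A
coloring $t$ that is defined at $v_X$ \emph{induces} the value $g_X(t(v_X))$ on
$X$. For each non-empty set $U$ of at most $k$ variables, let $R_U$ consist of
the tuples induced on $U$ by the $q$-colorings of $H[\{v_X\mid X\in U\}]$. This
network is non-empty and can be built in polynomial time.

Every $q$-coloring of $H$ induces a solution. If $G$ is 3-colorable, then by
Lemma~\ref{lem:spare}(b) a coloring that induces a tuple of $R_U$ extends to
$H$, and so the tuple extends to a solution. Thus the network is minimal,
whatever the functions $g_X$ are. By Lemma~\ref{lem:spare}(a), it remains to
choose the variables so that each solution yields a $q$-coloring $f$ of $H$.
Note that if a condition on at most $k$ variables holds for all tuples induced
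on them, then it holds in every solution.

\smallskip
\noindent\emph{Three values, $k\geq 2$.} For each vertex $v$ and
$1\leq i\leq q$, take a variable $X_{v,i}$ with vertex $v$ and function
$c\mapsto\sgn(c-i)\in\{-1,0,1\}$. Every solution satisfies
\[
X_{v,1}\geq 0,\qquad X_{v,q}\leq 0,\qquad
X_{v,i-1}=1\ \Rightarrow\ X_{v,i}\geq 0\quad(1<i\leq q).
\]
Let $f(v)$ be the least $i$ with $X_{v,i}\leq 0$. These conditions show that
$f(v)$ exists and that $X_{v,f(v)}=0$. If $uv$ is an edge, the relation on
$\{X_{u,i},X_{v,i}\}$ excludes $(0,0)$ for each $i$. Hence $f(u)\neq f(v)$.

\smallskip
\noindent\emph{Two values, $k\geq 3$.} For each vertex $v$, take variables
$E_{v,i}$ ($1\leq i\leq q$) and $L_{v,i}$ ($0\leq i\leq q$) with vertex $v$,
whose functions are the $0/1$ indicators of $c=i$ and of $c\leq i$,
respectively. Every solution satisfies
\[
L_{v,0}=0,\qquad L_{v,q}=1,\qquad
E_{v,i}=L_{v,i}-L_{v,i-1}\quad(1\leq i\leq q).
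\]
Summing gives $\sum_i E_{v,i}=1$. Let $f(v)$ be the index $i$ with $E_{v,i}=1$.
If $uv$ is an edge, the relation on $\{E_{u,i},E_{v,i}\}$ excludes $(1,1)$ for
each $i$. Hence $f(u)\neq f(v)$.
\end{proof}

The remaining cases are tractable. Networks over one value are trivial, and a
binary network over two values is a 2SAT instance with one clause for each
excluded tuple.

\section{Recognizing minimal networks}\label{sec:recog}

Gaur~\cite{Gaur95} showed that testing a binary network for minimality is
NP-hard under Turing reductions. Gottlob~\cite[Theorem~4.1]{Gott12} obtained a
many-one reduction for each $k\geq 2$ and bounded domains as a by-product of
his construction. The same deduction applies to ours.

\begin{corollary}
For each fixed $k\geq 2$, it is NP-complete to decide whether a complete
$k$-ary network over three values is minimal. For each fixed $k\geq 3$, the
same holds over two values.
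\end{corollary}

\begin{proof}
One solution for each tuple certifies minimality, so the problem is in NP. The
networks of Corollary~\ref{cor:small} are non-empty for every $G$. By $(*)$,
they are therefore minimal exactly when $G$ is 3-colorable.
\end{proof}

\section{Summary and discussion}\label{sec:concl}

We have reproved the main theorem of~\cite{Gott12}, for all fixed arities
$k\geq 2$ and bounded domains, by one direct reduction from 3COL. The results
of that paper on decomposing a single relation are separate, and we have not
addressed them.

The proof also offers an explanation of why minimality does not help a solver.
The $k$-ary coloring network of a graph is minimal as soon as the number of
colors exceeds the chromatic number by $k$. Solving minimal networks is thus at
least as hard as coloring graphs with $k$ extra colors. Deep results on
approximate coloring can be inserted at this point. For example, it is NP-hard
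to 5-color a 3-colorable graph~\cite{BBKO21}, so for $k=2$ one could use $G$
itself with five colors. No such result is needed, however, because the
required gap is only additive, and the join supplies it.

\begin{thebibliography}{99}

\bibitem{AGK13}
S.~Abramsky, G.~Gottlob, and P.~G. Kolaitis, \emph{Robust constraint
satisfaction and local hidden variables in quantum mechanics}, Proc. IJCAI
2013, 440--446.

\bibitem{Albe98}
M.~O. Albertson, \emph{You can't paint yourself into a corner}, J. Combin.
Theory Ser. B \textbf{73} (1998), 189--194.

\bibitem{BBKO21}
L.~Barto, J.~Bul\'{\i}n, A.~Krokhin, and J.~Opr\v{s}al, \emph{Algebraic
approach to promise constraint satisfaction}, J. ACM \textbf{68} (2021), no.~4;
arXiv:1811.00970.

\bibitem{Dech03}
R.~Dechter, \emph{Constraint Processing}, Morgan Kaufmann, 2003.

\bibitem{EO15}
G.~Escamocher and B.~O'Sullivan, \emph{On the minimal constraint satisfaction
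problem: Complexity and generation}, Proc. COCOA 2015, Springer.

\bibitem{EO18}
G.~Escamocher and B.~O'Sullivan, \emph{Pushing the frontier of minimality},
Theoret. Comput. Sci. \textbf{745} (2018), 172--201.

\bibitem{GJ76}
M.~R. Garey and D.~S. Johnson, \emph{The complexity of near-optimal graph
coloring}, J. ACM \textbf{23} (1976), 43--49.

\bibitem{GJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified
NP-complete graph problems}, Theoret. Comput. Sci. \textbf{1} (1976), 237--267.

\bibitem{Gaur95}
D.~R. Gaur, \emph{Algorithmic complexity of some constraint satisfaction
problems}, Master's thesis, Simon Fraser University, 1995.

\bibitem{GN04}
I.~P. Gent and P.~Nightingale, \emph{A new encoding of AllDifferent into SAT},
Proc. 3rd International Workshop on Modelling and Reformulating Constraint
Satisfaction Problems, 2004.

\bibitem{Gott12}
G.~Gottlob, \emph{On minimal constraint networks}, Artificial Intelligence
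\textbf{191--192} (2012), 42--60; arXiv:1103.1604.

\bibitem{HJ17}
L.~Ham and M.~Jackson, \emph{All or nothing: Toward a promise problem dichotomy
for constraint problems}, Proc. CP 2017; arXiv:1611.00886.

\bibitem{Jack15}
M.~Jackson, \emph{Flexible constraint satisfiability and a problem in semigroup
theory}, arXiv:1512.03127.

\bibitem{KLS00}
S.~Khanna, N.~Linial, and S.~Safra, \emph{On the hardness of approximating the
chromatic number}, Combinatorica \textbf{20} (2000), 393--415.

\bibitem{Mont74}
U.~Montanari, \emph{Networks of constraints: Fundamental properties and
applications to picture processing}, Information Sciences \textbf{7} (1974),
95--132.

\end{thebibliography}
\end{document}
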